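# To Decay or to Restart: Nearly Tight Round Complexity of Federated Averaging on Smooth Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Training schedules are a popular way to speed up federated learning (FL) on edge devices. This paper studies how many communication rounds they can save. We consider federated averaging with $H\ge2$ local steps, arbitrary batch sizes, and a learning rate of at most $1/L$ that is constant within each round. The local losses are $L$-smooth and $\rho$-weakly convex, their gradient dissimilarity is at most $\zeta$, and the initial gap is at most $\Delta$. For a squared gradient norm $\epsilon$ below a small constant times $\min\{\zeta^2,L\Delta\}$, the optimal worst-case number of rounds is of order
$$\frac{L\Delta}{\epsilon}\Big(\frac1H+\min\{\chi,\chi^2\}\Big),\qquad \chi^2=\frac{\zeta^2}{L}\Big(\frac1\Delta+\frac\rho\epsilon\Big).$$
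This holds up to constants if $\chi\ge1$, and up to a factor $\ln^3(e/\chi)$ otherwise. The upper bound uses warm restarts. At high accuracy, it improves the known client drift term $L\Delta\zeta/\epsilon^{3/2}$ to $\sqrt{L\rho}\,\Delta\zeta/\epsilon^{3/2}$, and to $\zeta\sqrt{L\Delta}/\epsilon$ for convex losses. The lower bound also covers adaptive and randomized schedules. Whatever the batch sizes, constant learning rates cannot improve the known term, and neither can predetermined nonincreasing ones when $\epsilon\le\rho\Delta/16$.

***Index Terms*—** Federated learning, dynamic batch sizes, warm restarts, client drift, lower bounds.

## I. Introduction

Federated learning (FL) lets mobile edge devices train a common model while their data stay local. Its standard algorithm, federated averaging (FedAvg) [2], alternates $H$ local stochastic gradient steps with one averaging of the models. Every round costs both transmission and computing time. Shi *et al.* [1] balance these costs with dynamic batch sizes assisted federated learning (DBFL), which fixes the learning rate and $H$ and increases the batch size geometrically.

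However, a larger batch reduces only the sampling noise. The client drift caused by unequal local losses remains. At the best learning rate, the round estimate in [1, Eq. (15)] has a leading term of order $L\Delta\delta/\epsilon^{3/2}$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $\delta$ bounds the gradients, and $\epsilon$ is the target squared gradient norm. This raises the question of how far that term can be reduced if the batch size and the learning rate may both change in every round.

Existing analyses retain the term, with $\delta$ replaced by a gradient dissimilarity bound $\zeta\le\delta$ [4]. It also appears in the analysis of Luo *et al.* [5] for $\rho$-weakly convex losses, whose curvature is bounded below by $-\rho$. Known lower bounds mainly concern function values on convex problems with constant learning rates [7]–[11], and Fradin *et al.* [6] point out the lack of a nonconvex counterpart.

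We show that the answer depends on the negative curvature. Throughout, the server takes a plain average, $H\ge2$, and the learning rate is at most $1/L$ and constant within a round. The lower bounds require $\epsilon\le2^{-16}\min\{\zeta^2,L\Delta\}$. Our contributions are as follows.

- We give a schedule that lowers the learning rate, raises the batch size, and periodically resets both. Its drift term is at most of order $\sqrt{L\rho}\,\Delta\zeta/\epsilon^{3/2}+\zeta\sqrt{L\Delta}/\epsilon$. It uses no momentum, proximal term or control variate.
- We prove a lower bound for all schedules, which matches up to constants if $\chi\ge1$ and up to $\ln^3(e/\chi)$ otherwise. In the setting of [1], where $\rho=L$, no schedule improves the order $L\Delta\delta/\epsilon^{3/2}$.
- We prove that constant learning rates need $\Omega(L\Delta\zeta/\epsilon^{3/2})$ rounds even on convex losses. Predetermined nonincreasing learning rates need as many on $\rho$-weakly convex losses if $\epsilon\le\rho\Delta/16$.
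- Under the further conditions of Corollary 2, we determine the optimal training time in the GPU model of [1] up to a factor $\ln^3(2L/\rho)$.

Section II explains the mechanism. Section III presents the algorithm and the bounds, and Section IV treats training time. Section V compares the schedules, Section VI discusses related works, and Section VII concludes.

## II. Preliminaries of Client Drift

This section is informal and is not used in the proofs. Consider two devices with losses
$$f_\pm(u,y)=\tfrac L2(y\mp\alpha u)^2\pm\zeta y-\sqrt\epsilon\,u .$$
The global model stays on the line $y=0$ and should move in the positive $u$ direction. During a round whose step sizes sum to $\eta\le1/L$, the local models move to $y\approx\mp\eta\zeta$. These displacements cancel on averaging. Through the cross term, however, both devices feel a backward force in $u$ of order $\eta\zeta L\alpha$. For $\alpha\approx1$, the force stops progress unless $\eta\lesssim\sqrt\epsilon/(L\zeta)$. This is the source of the known drift term.

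The cross term also adds curvature $L\alpha^2$ along $u$. To keep the slope over a long distance, a concave term must cancel this curvature, which requires $L\alpha^2\lesssim\rho$. A persistent force is therefore only of order $\eta\zeta\sqrt{L\rho}$. This suggests traveling with a large learning rate and removing the short-range bias by occasional cooldowns.

## III. Federated Learning With Warm Restarts

We describe the algorithm in Sec. III-A, analyze it in Sec. III-B, and give lower bounds in Sec. III-C. All asymptotic notation hides only absolute constants.

### A. Warm Restart Assisted FL Algorithm Design

There are $K\ge2$ devices, and the goal is to find a stationary point of $f=\frac1K\sum_{i=1}^Kf_i$. Fix $H\ge2$. A *schedule* assigns to each round $\tau$ a learning rate $\gamma_\tau\in(0,1/L]$ and a batch size $B_\tau\ge1$. In round $\tau$, each device starts from the global model and takes $H$ steps
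$$w_i^{t+1}=w_i^t-\gamma_\tau g_i^t, \tag{1}$$
where $g_i^t$ is a stochastic gradient of $f_i$ at $w_i^t$ with batch size $B_\tau$. The server then averages the local models.

The *virtual model* is $x^t=\frac1K\sum_iw_i^t$, and the output is one of the virtual models. We write $M$ for the number of rounds and $E=H\sum_\tau B_\tau$ for the number of samples per device. DBFL is the schedule $\gamma_\tau=\gamma$, $B_\tau=\lfloor\beta^\tau B_0\rfloor$.

Our schedule, warm restart assisted FL (WRFL), consists of $n$ identical cycles of $J$ stages. The step sizes in stage $j$ sum to $s_j=2^{-j}S$.

> **Algorithm 1** Warm Restart Assisted Federated Learning (WRFL)
>
> **Initialization:** Global model $x^0$; a number $S>0$; positive integers $n$, $J$, $m_1,\dots,m_J$, $B_1,\dots,B_J$.
>
> **for** $k=1,\dots,n$ **do**
>
> &emsp;**for** $j=1,\dots,J$ **do**
>
> &emsp;&emsp;Run $m_j$ rounds of (1) with learning rate $s_j/(Hm_j)$ and batch size $B_j$.
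>
> &emsp;**end for**
>
> &emsp;Let $\hat x_k$ be the current global model.
>
> **end for**
>
> **return** $\hat x=\hat x_k$ for a uniformly random $k$.

A restart resets only the learning rate and the batch size. Training continues from the current model.

### B. Convergence Analysis for the WRFL Algorithm

*Assumption 1 (Smoothness and Weak Convexity):* Each $f_i$ is $L$-smooth, and $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$. Also, $f(x^0)-\inf f\le\Delta$.

*Assumption 2 (Bounded Variance and Dissimilarity):* Given the past, the stochastic gradients are unbiased and independent across devices. Their variance at batch size $B$ is at most $\sigma^2/B$. Moreover,
$$\frac1K\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2\quad\text{for all }w.$$

Every $L$-smooth function is $L$-weakly convex, and the second moment bound $\delta^2$ of [1] gives the dissimilarity bound with $\zeta=\delta$. The setting of [1] is thus covered by $\rho=L$ and $\zeta=\delta$.

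**Theorem 1:** Let Assumptions 1 and 2 hold. Suppose that $\rho S\le1/5$ and $Ls_J\le1$, and that $m_j\ge2Ls_j/H$ and $HB_j\ge\sigma^2/\zeta^2$ for all $j$. Then Alg. 1 satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2=O\!\left(\frac{\Delta}{nS}+\Bigg[\sum_{j=1}^J\bigg(\zeta\min\Big\{\frac1{\sqrt{m_j}},\frac{\sqrt{Ls_j}}{m_j}\Big\}+\frac{\sigma}{\sqrt{KHm_jB_j}}\bigg)\Bigg]^2\right). \tag{2}$$

*Proof:* See Appendix A. ■

To state the resulting complexity, define
$$\kappa=\frac{L}{\rho+\epsilon/\Delta},\qquad\theta=\frac{\zeta^2}{\epsilon},\qquad\chi=\sqrt{\frac\theta\kappa},\qquad M^\star=\frac{L\Delta}{\epsilon}\Big(\frac1H+\min\{\chi,\chi^2\}\Big). \tag{3}$$

**Corollary 1:** Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\min\{\zeta^2,L\Delta\}$. For parameters that depend only on $L,\rho,\Delta,\zeta,\sigma,K,H,\epsilon$, Alg. 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ with
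$$M=O\Big(\frac{L\Delta}{\epsilon}\Big(\frac1H+\Psi(\chi)\Big)\Big),\qquad\Psi(\chi)=\begin{cases}\chi,&\chi\ge1,\\ \chi^2\ln^3(e/\chi),&\chi<1,\end{cases} \tag{4}$$
$$E=O\Big(M\Big(H+\frac{\sigma^2}{\zeta^2}\Big)+\frac{\sigma^2}{K\epsilon}\Big(1+\frac{\rho\Delta}{\epsilon}\Big)\ln^3(2+\kappa)\Big). \tag{5}$$
Within a cycle, the learning rate is nonincreasing and the batch size is nondecreasing. If $\rho=0$, there is one cycle and $\hat x$ is the last iterate.

*Proof:* See Appendix B. ■

### C. Lower Bounds for Dynamic Schedules

We call an instance *admissible* if it satisfies Assumption 1, has exact gradients, and has $\|\nabla f_i\|\le\zeta$ everywhere. It then satisfies Assumption 2 for every $\sigma$, as well as the assumptions of [1] with $\delta=\zeta$. A run *succeeds* if at least one of its virtual models has $\|\nabla f(x^t)\|^2\le\epsilon$.

**Theorem 2:** Let $0<\epsilon\le2^{-16}\min\{\zeta^2,L\Delta\}$. There is an admissible instance of dimension at most three on which every successful run, with any schedule, has $\Omega(M^\star)$ rounds.

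*Proof:* See Appendix C. ■

The instance does not depend on the schedule. The bound therefore holds even if the schedule is random, adaptive, or designed with full knowledge of the losses. The next theorem shows that the usual schedules do not attain it in general.

**Theorem 3:** Let $0<\epsilon\le2^{-16}\min\{\zeta^2,L\Delta\}$. Fix a deterministic sequence of learning rates, and suppose that either

(a) it is constant, or

(b) it is nonincreasing and $\epsilon\le\rho\Delta/16$.

Then there is an admissible instance of dimension at most four on which success takes $\Omega(L\Delta\zeta/\epsilon^{3/2})$ rounds, whatever the batch sizes. In case (a), all $f_i$ are convex.

*Proof:* See Appendix D. ■

Case (a) applies to DBFL for every incremental factor $\beta$.

## IV. WRFL Over Mobile Edge Devices

### A. Problem Formulation

We adopt the time model of [1]. A transmission takes time $t^{tran}$, and a local step with batch size $B$ takes time $t_0(aB^2+c)$, where $t_0,a,c>0$. Let $t^{rnd}=t^{tran}+cHt_0$ be the fixed cost of a round. The training time is
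$$\Phi=\sum_{\tau}\big(t^{rnd}+aHt_0B_\tau^2\big). \tag{6}$$
Let $\Phi^\star$ be the infimum of $\Phi$ over deterministic schedules that guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on all instances satisfying Assumptions 1 and 2, in every dimension.

### B. Nearly Optimal Control Solutions

We use the following result of Arjevani *et al.* [21, Thm. 3]. Suppose that $\epsilon$ is at most a small absolute constant times $L'\Delta$. Consider a randomized algorithm that guarantees $\mathbb E\|\nabla f\|^2\le\epsilon$ in every dimension, for all $L'$-smooth $f$ with initial gap at most $\Delta$ and all unbiased oracles of variance at most $\sigma^2$. Then it needs $\Omega(L'\Delta\sigma^2/\epsilon^2)$ oracle calls.

**Corollary 2:** Suppose that $\sigma\le\zeta$ and $a\le c$, and that $\epsilon>0$ is at most a small absolute constant times $\min\{\zeta^2,\rho\Delta\}$. Define
$$\Phi^\circ=t^{rnd}M^\star+\sqrt{\frac{at_0t^{rnd}}{H}}\cdot\frac{\rho\Delta\sigma^2}{K\epsilon^2}.$$
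Then $\Phi^\star=\Omega(\Phi^\circ)$ and $\Phi^\star=O(\Phi^\circ\ln^3(2L/\rho))$. The upper bound is attained by WRFL with the fixed batch size $B^\circ=\lceil\sqrt{t^{rnd}/(aHt_0)}\rceil$.

*Proof:* Theorem 2 gives $\Phi=\Omega(t^{rnd}M^\star)$. The inequality of arithmetic and geometric means, applied to each term of (6), gives $\Phi\ge2E\sqrt{at_0t^{rnd}/H}$. Identical $\rho$-smooth losses satisfy our assumptions, so the cited result with $L'=\rho$ gives $KE=\Omega(\rho\Delta\sigma^2/\epsilon^2)$. This proves the lower bound.

For the upper bound, take the parameters of Appendix B, set $B_j=B^\circ$, and increase each $m_j$ to at least $J^2\sigma^2/(KH\epsilon B^\circ)$. Theorem 1 still applies and gives the same order of accuracy. The number of rounds is of the order of (4) plus $nJ^3\sigma^2/(KH\epsilon B^\circ)$. Each round takes time at most $5t^{rnd}$, because $a\le c$. Finally, $n=O(\rho\Delta/\epsilon)$, $J=O(\ln(2L/\rho))$ and $\chi^2\ge\rho/L$. ■

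For $\rho=L$, a fixed batch size is therefore optimal up to a constant factor in the worst case.

## V. Performance Evaluation

The evaluation is analytical and concerns worst-case behavior. We report no simulations. Table I collects the results for $\chi\ge1$ and $\epsilon\le2^{-16}\min\{\zeta^2,L\Delta\}$. The upper bound $O(L\Delta\zeta/\epsilon^{3/2})$ is known for large batches [4]. The other upper bounds and all the lower bounds follow from Section III.

**TABLE I. Optimal Order of the Number of Rounds**

| Learning rates | $\rho=0$ | $\rho\ge16\epsilon/\Delta$ |
|---|---|---|
| Constant, as in DBFL | $L\Delta\zeta/\epsilon^{3/2}$ | $L\Delta\zeta/\epsilon^{3/2}$ |
| Predetermined and nonincreasing | $\zeta\sqrt{L\Delta}/\epsilon$ | $L\Delta\zeta/\epsilon^{3/2}$ |
| Any schedule | $\zeta\sqrt{L\Delta}/\epsilon$ | $\sqrt{L\rho}\,\Delta\zeta/\epsilon^{3/2}$ |

On convex losses, decay improves the squared gradient norm from order $M^{-2/3}$ to order $M^{-1}$. In the last column, decay alone gains nothing, while restarts gain a factor of order $\sqrt{L/\rho}$.

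The parameter $\chi$ also decides when local work can replace communication. With $H=1$, large batches and learning rates at most $1/L$, the number of rounds is $\Theta(L\Delta/\epsilon)$, by the standard descent bound and Instance 1 of Appendix C. In the above range of $\epsilon$, local steps with a constant learning rate cannot improve this order, by Theorem 3. With the best schedule, they improve it by an unbounded factor exactly when $\chi\to0$ and $H\to\infty$.

## VI. Related Works

Nonconvex FedAvg was analyzed under bounded gradients in [3] and under bounded dissimilarity in [4], [7]. The closest earlier upper bound is that of Luo *et al.* [5], which gives
$$O\Big(\Big(\frac LH+\rho\Big)\frac\Delta\epsilon+\frac{L\Delta\zeta}{\epsilon^{3/2}}\Big)$$
rounds for weakly convex losses without noise. Theorem 3 shows that its last term is tight for constant learning rates, and Corollary 1 improves that term by scheduling. Our control of the local deviations follows their use of weak convexity.

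Convex lower bounds were developed in [7]–[10]. Patel *et al.* [11] sharpen them under second-order heterogeneity. They also prove a function value bound whose drift term does not involve $L$, which is analogous to our regime $\chi<1$. Like these works, we create drift through unequal local Hessians. Our lower bounds are specific to the FedAvg family of Sec. III-A. Methods with server step sizes or control variates [7] can avoid them, and learning rates above $1/L$ are not covered.

Warm restarts are due to Loshchilov and Hutter [12]. Batch growth was advocated in [13], and learning rate decay as a remedy for drift was studied in [14]. The factor $\sqrt{L\rho}$ is familiar from momentum methods [19], where it has a different cause.

Our proofs use several known ideas. We treat drift as an inexact oracle in the sense of [18], and we use the Moreau envelope as a potential following Davis and Drusvyatskiy [15]. The correction step in Lemma 3 is a Brøndsted–Rockafellar argument [17]. Its geometric sequence of scales parallels the recursive regularization of Allen-Zhu [16], who obtained sample bounds of the form of the second term of (5) by modifying the objective. Here the regularization appears only in the analysis. Fitting an instance to given step sizes, as in Theorem 3(b), follows Drori and Shamir [20].

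## VII. Conclusion

We have characterized the number of rounds that FedAvg needs on smooth weakly convex losses, for small $\epsilon$ and per-round learning rates of at most $1/L$. Batch size schedules alone leave the worst-case cost of client drift unchanged. At high accuracy, warm restarts replace $L$ by $\sqrt{L\rho}$ in this cost, and no schedule does better. The bounds match up to constants for $\chi\ge1$. The exact logarithmic factor for $\chi<1$ remains open.

## Appendix

### A. Proof of Theorem 1

Let $\tilde f_i=f_i+\frac\rho2\|\cdot\|^2$, which is convex and $2L$-smooth. Its Bregman divergence $D_i(v,w)=\tilde f_i(v)-\tilde f_i(w)-\langle\nabla\tilde f_i(w),v-w\rangle$ satisfies the standard bounds
$$\frac1{4L}\|\nabla\tilde f_i(v)-\nabla\tilde f_i(w)\|^2\le D_i(v,w)\le L\|v-w\|^2. \tag{7}$$
Put $D=\frac1K\sum_iD_i$. Let $\gamma^t$ and $B^t$ be the learning rate and batch size at step $t$. The hypotheses give $\gamma^t\le1/(2L)$. Define
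$$\vartheta_t=\frac1K\sum_i\mathbb E\,D_i(x^t,w_i^t),\qquad e_t=3\gamma^t\vartheta_t+\frac{(\gamma^t)^2\sigma^2}{KB^t}.$$
All random vectors below are square integrable, since they arise from the noise through finitely many Lipschitz maps. We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma 1:** Let $z$ be determined by the randomness before step $t$. Put $\gamma=\gamma^t$ and $z^+=z-\gamma\nabla f(z)$. Then
$$\|x^{t+1}-z^+\|_2^2\le(1+\gamma\rho)^2\|x^t-z\|_2^2-2\gamma\,\mathbb E\,D(x^t,z)+e_t. \tag{8}$$

*Proof:* Let $d=\frac1K\sum_i(\nabla\tilde f_i(w_i^t)-\nabla\tilde f_i(z))$. Given the past, $x^{t+1}-z^+$ has mean $(1+\gamma\rho)(x^t-z)-\gamma d$ and variance at most $\gamma^2\sigma^2/(KB^t)$. The three-point identity gives
$$\langle d,x^t-z\rangle=D(x^t,z)+\frac1K\sum_iD_i(z,w_i^t)-\frac1K\sum_iD_i(x^t,w_i^t).$$
By (7) and Jensen's inequality, $\gamma^2\|d\|^2\le\frac{2\gamma}K\sum_iD_i(z,w_i^t)$. Expanding the squared norm of the mean and using $1\le1+\gamma\rho\le3/2$ proves (8). ■

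The same computation with one device and no noise shows that $T_i(w)=w-\gamma\nabla f_i(w)$ satisfies
$$\|T_i(v)-T_i(w)\|^2\le(1+\gamma\rho)^2\|v-w\|^2-2\gamma D_i(v,w). \tag{9}$$
This also holds with $f$ in place of $f_i$. Applying it to the pair $z,z^+$ gives
$$\|\nabla f(z^+)\|\le(1+\gamma\rho)\|\nabla f(z)\|. \tag{10}$$

**Lemma 2:** In every cycle, the sum of $e_t$ over stage $j$ is at most
$$N_j:=s_j^2\Big(30\zeta^2\min\Big\{\frac1{m_j},\frac{Ls_j}{m_j^2}\Big\}+\frac{\sigma^2}{KHm_jB_j}\Big). \tag{11}$$

*Proof:* Consider one round of the stage, and number its steps from $0$. Put $\eta=\gamma H=s_j/m_j$, so that $\rho\eta\le1/10$. Let $V_t=\frac1K\sum_i\|w_i^t-x^t\|_2^2$, where $V_H$ is taken before averaging. Then $V_0=0$.

The mean squared distance of the $w_i^{t+1}$ from their average is at most their mean squared distance from $x^t-\gamma\nabla f(x^t)$. The difference between $w_i^{t+1}$ and the latter point has conditional mean
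$$T_i(w_i^t)-T_i(x^t)-\gamma\big(\nabla f_i(x^t)-\nabla f(x^t)\big).$$
Young's inequality and (9) therefore give
$$V_{t+1}\le\Big(1+\frac1H\Big)\big[(1+\gamma\rho)^2V_t-2\gamma\vartheta_t\big]+(1+H)\gamma^2\zeta^2+\frac{\gamma^2\sigma^2}{B_j}.$$
The last two terms sum to at most $3H\gamma^2\zeta^2$. Moreover, $(1+1/H)^H(1+\gamma\rho)^{2H}\le\exp(1.2)<10/3$. Unrolling yields
$$V_t+2\gamma\sum_{t'<t}\vartheta_{t'}\le10\eta^2\zeta^2\qquad(0\le t\le H).$$
Since also $\vartheta_t\le LV_t$ by (7), we obtain $\gamma\sum_{t<H}\vartheta_t\le10\eta^2\zeta^2\min\{1,L\eta\}$. Summing over the $m_j$ rounds and adding the variance terms gives (11). ■

Let $W=\sum_j\sqrt{N_j}/s_j$, and define the Moreau envelope
$$f_S(x)=\min_z\Big\{f(z)+\frac1{2S}\|z-x\|^2\Big\}.$$
Its minimizer $p(x)$ is unique because $\rho S<1$. With $G(x)=\nabla f(p(x))$, we have $x-p(x)=SG(x)$. Let $\Gamma_k$ be the minimum of $\|G(x^t)\|_2$ over the steps $t$ in stage 1 of cycle $k$. The next lemma shows that a cooldown turns a small value of $G$ into a small true gradient, with no loss depending on $LS$.

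**Lemma 3:** $\|\nabla f(\hat x_k)\|_2=O(\Gamma_k+W)$.

*Proof:* We construct an auxiliary sequence $z^t$ that follows exact gradient descent on $f$ with the learning rates $\gamma^t$. It is corrected once in each stage $j$, at a deterministic step $t_j$. Let $r_j=\|x^{t_j}-z^{t_j}\|_2$ after the correction.

Let $t_1$ attain $\Gamma_k$, and set $z^{t_1}=p(x^{t_1})$. Then $\|\nabla f(z^{t_1})\|_2=\Gamma_k$ and $r_1/s_1=2\Gamma_k$.

For $2\le j\le J$, put $q_j^2=2(r_{j-1}^2+N_{j-1}+N_j)$. Continue gradient descent from step $t_{j-1}$ to the end of stage $j$. The product of the factors $(1+\gamma^t\rho)^2$ over a cycle is at most $\exp(2/5)<2$. Unrolling (8) thus shows that $\|x^t-z^t\|_2\le q_j$ throughout, and that
$$2\sum_{t\text{ in stage }j}\gamma^t\,\mathbb E\,D(x^t,z^t)\le q_j^2.$$
Hence some step $t_j$ in stage $j$ has $\mathbb E\,D(x^{t_j},z^{t_j})\le q_j^2/(2s_j)$. This choice depends only on expectations, so $t_j$ is deterministic.

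Write $x=x^{t_j}$, $z=z^{t_j}$ and $\lambda=s_j/32$. Discard the continuation after $t_j$, and replace $z$ by
$$z'=\arg\min_v\Big\{D(v,z)+\frac1{2\lambda}\|v-x\|^2\Big\}.$$
This point is determined by the randomness before step $t_j$. Comparison with $v=x$ gives $\|z'-x\|^2\le2\lambda D(x,z)$. Therefore
$$r_j\le\frac{q_j}{\sqrt{32}}\le\frac14\big(r_{j-1}+\sqrt{N_{j-1}}+\sqrt{N_j}\big). \tag{12}$$
The optimality condition reads $\nabla f(z')-\nabla f(z)=(x-z')/\lambda-\rho(z'-z)$. Since $\rho s_j\le1/20$, it follows that
$$\|\nabla f(z')-\nabla f(z)\|_2\le\frac{\sqrt{32}\,q_j}{s_j}+2\rho q_j\le\frac{6q_j}{s_j}. \tag{13}$$

Let $Y=\sum_{j=1}^Jr_j/s_j$. Dividing (12) by $s_j=s_{j-1}/2$ and summing gives $Y\le2\Gamma_k+Y/2+3W/4$. Consequently,
$$Y\le4\Gamma_k+\tfrac32W,\qquad\sum_{j=2}^J\frac{q_j}{s_j}\le\sqrt2\,(2Y+3W).$$

After $t_J$, continue gradient descent to the end of the cycle, and call the result $\hat z$. By (8) and $Ls_J\le1$,
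$$L\|\hat x_k-\hat z\|_2\le\frac{\sqrt{2(r_J^2+N_J)}}{s_J}\le\sqrt2\,(Y+W).$$
By (10) and (13),
$$\|\nabla f(\hat z)\|_2\le\exp(\rho S)\Big(\Gamma_k+6\sum_{j=2}^J\frac{q_j}{s_j}\Big).$$
Adding these two bounds and using $L$-smoothness proves the lemma. ■

It remains to bound the $\Gamma_k$. Take $z=p(x^t)$ in Lemma 1. Smoothness gives $f(z^+)\le f(z)-\frac34\gamma\|G(x^t)\|^2$, and we have $\frac S2((1+\gamma\rho)^2-1)\le\gamma/4$. Using $z^+$ as a candidate in the definition of $f_S(x^{t+1})$, we obtain
$$\mathbb Ef_S(x^{t+1})\le\mathbb Ef_S(x^t)-\frac{\gamma^t}2\|G(x^t)\|_2^2+\frac{e_t}{2S}.$$
Sum over all steps. Since $\inf f\le f_S\le f$, $s_1=S/2$ and $\sum_jN_j\le S^2W^2/4$,
$$\frac1n\sum_{k=1}^n\Gamma_k^2\le\frac{4\Delta}{nS}+\frac{W^2}2.$$
Together with Lemma 3 and (11), this proves (2). ■

### B. Proof of Corollary 1

It suffices to reach accuracy $O(\epsilon)$, since dividing $\epsilon$ by an absolute constant increases (4) and (5) by at most constant factors. We have $\theta\ge1$ and $\kappa\ge1/2$. Set
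$$S=\frac{\kappa}{5L},\qquad n=\Big\lceil1+\frac{\rho\Delta}\epsilon\Big\rceil,\qquad J=\lceil\log_2(2+\kappa)\rceil.$$
Let $j_0=\max\{0,\lceil\log_2(\kappa/\theta)\rceil\}$ and $\bar\kappa=\min\{\kappa,\theta\}$, so that $2^{-j_0}\kappa\le\bar\kappa$. Choose
$$m_j=\Big\lceil(1+j_0)^2\sqrt{\theta\bar\kappa}\;2^{-(j-j_0)_+/4}+\frac{2Ls_j}H\Big\rceil,\qquad B_j=\Big\lceil\max\Big\{1,\frac{\sigma^2}{H\zeta^2},\frac{J^2\sigma^2}{KH\epsilon m_j}\Big\}\Big\rceil.$$
The hypotheses of Theorem 1 hold, and $\Delta/(nS)\le5\epsilon$. The terms of the sum in (2) are bounded as follows.

- Each noise term is at most $\sqrt\epsilon/J$.
- If $1\le j\le j_0$, then $\bar\kappa=\theta$, and $\zeta/\sqrt{m_j}\le\sqrt\epsilon/(1+j_0)$.
- If $j>j_0$, then $Ls_j\le2^{-(j-j_0)}\bar\kappa$, and $\zeta\sqrt{Ls_j}/m_j\le2^{-(j-j_0)/4}\sqrt\epsilon$.

The sum is thus $O(\sqrt\epsilon)$, and the accuracy is $O(\epsilon)$.

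Since $J=O(1+j_0+\sqrt{\bar\kappa})$, a cycle has $O((1+j_0)^3\sqrt{\theta\bar\kappa}+\kappa/H)$ rounds. Now $\sqrt{\theta\bar\kappa}=\kappa\min\{\chi,\chi^2\}$ and $n\kappa\le2L\Delta/\epsilon$, which gives (4). Summing $Hm_jB_j$ over all stages and cycles gives (5). The monotonicity claims follow from $m_j/2\le m_{j+1}\le m_j$. ■

### C. Proof of Theorem 2

Put $g=2\sqrt\epsilon$, so that $\zeta\ge128g$. For a number $\mu\in(0,L]$ chosen below, define
$$\ell=\min\Big\{\frac L4,\frac{\mu\zeta^2}{(256g)^2}\Big\},\quad\alpha=\sqrt{\frac\mu{64\ell}},\quad A=\frac\zeta{8\ell},\quad P=\ell A\alpha,\quad d=\frac{8g^2}{\ell P}=\frac{512g^2}{\zeta\sqrt{\mu\ell}}. \tag{14}$$
Then $\ell\ge\mu/4$, $\alpha\le1/4$ and $P\ge4g$.

Let $h:\mathbb R^2\to\mathbb R$ be the radial Huber function with $h(0)=0$ whose gradient is $\ell$ times the projection onto the disk of radius $3A$. It is convex and $\ell$-smooth, and $\|\nabla h\|\le3\zeta/8$. Let $v_1,\dots,v_K\in\mathbb R^2$ be unit vectors with sum zero. For $u\in\mathbb R$ and $y\in\mathbb R^2$, consider
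$$f_i(u,y)=h(\psi(u)v_i-y)-h(\psi(u)v_i)+U(u), \tag{15}$$
with initial point $(0,0)$. The functions $\psi$ and $U$ are specified below. The average $f$ is convex in $y$, and its $y$-gradient vanishes at $y=0$. Hence
$$f(u,y)\ge f(u,0)=U(u),\qquad\nabla f(u,0)=(U'(u),0).$$

**Lemma 4:** Suppose that the functions (15) are $L$-smooth. Let $I=[b,b+2g/\ell]$. Assume that $\psi\ge A$ on $(-\infty,b+2g/\ell]$, and that
$$\psi\le3A,\qquad\psi'\le-\alpha,\qquad U'\ge-g\qquad\text{on }I.$$
Consider a round with learning rate $\gamma\le1/L$ that starts at $(u_0,0)$, where $u_0\le b$. Its virtual models have the form $(u_j,0)$ with $u_j\le b+2g/\ell$, and $u_H\le b+d$. If $\gamma H\ge2d/g$, then $u_H\le b$.

*Proof:* Let $[\cdot]$ denote clipping to $[-3A,3A]$. By induction, the model of device $i$ after $j$ steps is $(u_j,y_jv_i)$, where the scalars $u_j,y_j$ do not depend on $i$. Indeed, $y_0=0$ and
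$$y_{j+1}=y_j+\gamma\ell[\psi(u_j)-y_j],\qquad\partial_uf_i(u,y_jv_i)=U'(u)+\ell\psi'(u)\big([\psi(u)-y_j]-[\psi(u)]\big). \tag{16}$$
The virtual model is therefore $(u_j,0)$.

Let $\underline y_j=A(1-(1-\gamma\ell)^j)$. Let $j^*\ge1$ be the least integer with $\ell\alpha\underline y_{j^*}\ge2g$, which exists because $P\ge4g$. If $j^*\ge2$, then
$$1-\exp(-\gamma\ell(j^*-1))<2g/P\le1/2.$$
This implies $\gamma\ell(j^*-1)\le4g/P$, and so
$$\gamma gj^*\le d\le2g/\ell\qquad\text{if }j^*\ge2. \tag{17}$$
If $j^*=1$, then $\gamma gj^*\le2g/\ell$ holds as well. In both cases the points
$$\bar u_j=b+\gamma g\max\{0,\min\{j,2j^*-j\}\}$$
lie in $I$. We prove by induction that $u_j\le\bar u_j$ and $y_j\ge\underline y_j$. Both hold for $j=0$.

The update of $y_j$ in (16) is nondecreasing in $y_j$ and in $\psi(u_j)$, and $\psi(u_j)\ge A$. Hence $y_{j+1}\ge\underline y_j+\gamma\ell(A-\underline y_j)=\underline y_{j+1}$.

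For $u\in I$ we have $[\psi(u)-y_j]-[\psi(u)]\le-\underline y_j$. By (16), $\partial_uf_i(u,y_jv_i)\ge\ell\alpha\underline y_j-g$ on $I$. The map $u\mapsto u-\gamma\partial_uf_i(u,y_jv_i)$ is nondecreasing on $\mathbb R$ because $\gamma L\le1$. Thus
$$u_{j+1}\le\bar u_j+\gamma(g-\ell\alpha\underline y_j).$$
The increment is at most $\gamma g$ for $j<j^*$ and at most $-\gamma g$ for $j\ge j^*$. This gives $u_{j+1}\le\bar u_{j+1}$ and completes the induction.

If $j^*=1$, then $\bar u_H=b$ because $H\ge2$. If $j^*\ge2$, then $\bar u_H\le b+d$ by (17). In that case $\gamma H\ge2d/g$ implies $H\ge2j^*$, so again $\bar u_H=b$. ■

We use three instances. Let $X_0=\Delta/(2g)$, and let $U_0$ be a convex function with
$$U_0'(u)=\min\{0,\,-g+\ell(u-X_0)_+\}.$$
Its slope is $-g$ on $(-\infty,X_0]$, and $U_0(0)-\inf U_0=\Delta/2+g^2/(2\ell)$.

*Instance 1 (a long slope).* Take $\ell=L/4$ and $f_i=U_0$ in one dimension, starting from $0$. This instance is admissible, since $g^2/(2\ell)=8\epsilon/L\le\Delta/2$. Success requires passing $X_0$, and hence
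$$\sum_\tau\gamma_\tau H\ge\frac{X_0}g=\frac\Delta{8\epsilon}. \tag{18}$$
In particular, $M\ge L\Delta/(8H\epsilon)$.

*Instance 2 (convex drift).* Let $\psi(u)=2A-\alpha u$ and $U(u)=h(\psi(u)v_1)+(2P-g)u$. Then
$$f_i(u,y)=h(\psi(u)v_i-y)+(2P-g)u$$
is convex and has smoothness constant at most $\ell(1+\alpha^2)\le L$. Its gradient norm is at most $\frac38\zeta\sqrt{1+\alpha^2}+2P\le\zeta/2$.

Put $X=g/(2\ell\alpha^2)=32g/\mu$, so that $X\ge8g/\ell$. Since $2\alpha X=Ag/P\le A/4$, on $[0,2X]$ we have $7A/4\le\psi\le2A$ and
$$U'(u)=-g+\ell\alpha^2u.$$
The convex function $U$ is thus minimized at $2X$, and the initial gap is $32g^2/\mu$. Also, $U'(u)<-\sqrt\epsilon$ for all $u<X$. Lemma 4 applies to every $b\in[0,X]$.

Choose $\mu=32g^2/\Delta$, which is at most $L$. The instance is then admissible, and $X=\Delta/g$. Apply Lemma 4 with $b=\max\{u_0,0\}$ to each round, up to the first round in which a virtual model reaches $X$. Success requires $Md+2g/\ell\ge X$. Hence
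$$M=\Omega\big(\Delta/(gd)\big). \tag{19}$$

*Instance 3 (recurring drift).* Suppose that $\rho\Delta\ge2^{11}\epsilon$. Choose $\mu=\rho$, $U=U_0$, and
$$\psi(u)=A(2-\sin\omega u),\qquad\omega=2\alpha/A.$$
Then $A\le\psi\le3A$, $|\psi'|\le2\alpha\le1/2$ and $|\psi''|\le4\alpha^2/A$.

We first check admissibility. The gradient of $f_i$ is locally Lipschitz. Almost everywhere, its Hessian is the sum of two matrices. The first is positive semidefinite with norm at most $\ell(1+4\alpha^2)$. The only nonzero entry of the second is the $(u,u)$ entry
$$\big(\langle\nabla h(\psi v_i-y),v_i\rangle-\ell\psi\big)\psi''-\ell(\psi')^2+U_0''.$$
Here $0\le U_0''\le\ell$, and the other terms total at most $28\ell\alpha^2\le\rho$ in absolute value. The eigenvalues therefore lie between $-\rho$ and $\ell(2+32\alpha^2)\le L$. Moreover, $\|\nabla f_i\|\le5\zeta/8+g\le\zeta$, and the initial gap is at most $\Delta/2+2g^2/\rho\le\Delta$.

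Next, define
$$\mathcal G=\bigcup_{k\ge0}\Big[\frac{2\pi k}\omega,\frac{2\pi k+1/2}\omega\Big].$$
We have $1/\omega\ge2A\ge32g/\ell$ and $\cos1>1/2$. Thus $\psi'\le-\alpha$ on $[b,b+2g/\ell]$ for every $b\in\mathcal G$, and Lemma 4 applies to all such $b$.

Let $\Lambda(u)$ be the length of $\mathcal G\cap(-\infty,u]$. This function is nondecreasing and 1-Lipschitz, with $\Lambda(0)=0$ and $\Lambda(X_0)\ge X_0/(4\pi)$. For a round starting at $u_0$, take the least $b\in\mathcal G$ with $b\ge u_0$, so that $\Lambda(b)=\Lambda(u_0)$. By Lemma 4, the round increases $\Lambda$ by at most $d$. Within the round, $\Lambda$ exceeds its starting value by at most $2g/\ell$. Success therefore requires
$$Md+2g/\ell\ge X_0/(4\pi).$$
Since $2g/\ell\le8g/\rho\le X_0/(8\pi)$, the bound (19) holds again.

*Conclusion.* Use Instance 3 if $\rho\Delta\ge2^{11}\epsilon$, and Instance 2 otherwise. In both cases $\mu=\Theta(\rho+\epsilon/\Delta)=\Theta(L/\kappa)$. By (14) and (19),
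$$M=\Omega\Big(\frac{\Delta\zeta\sqrt{\mu\ell}}{\epsilon^{3/2}}\Big)=\Omega\Big(\frac{L\Delta}\epsilon\min\{\chi,\chi^2\}\Big).$$
If $1/H>\min\{\chi,\chi^2\}$, use Instance 1 instead. ■

### D. Proof of Theorem 3

Take the losses of Instance 2 with $\mu=L$, and call them the *trap*. Here $\ell=L/4$ and $P=\zeta/32$, and the initial gap is $128\epsilon/L\le\Delta/2$. Put
$$\eta_*=\frac{2d}g=\frac{2048\,g}{L\zeta}.$$
Apply Lemma 4 with $b=0$. As long as all rounds so far have $\gamma_\tau H\ge\eta_*$, each of them ends with $u\le0$. All their virtual models have $u\le2g/\ell<X$, and hence $\|\nabla f\|^2>\epsilon$.

(a) If $\gamma H\ge\eta_*$, the run never succeeds on the trap. Otherwise, by (18), success on Instance 1 requires
$$M\ge\frac{\Delta}{8\epsilon\eta_*}=\Omega\Big(\frac{L\Delta\zeta}{\epsilon^{3/2}}\Big).$$
Both instances are convex.

(b) If every round has $\gamma_\tau H\ge\eta_*$, use the trap. Otherwise, let $t_*$ be the first step of the first round with $\gamma_\tau H<\eta_*$. Add a coordinate $\nu$ to the trap, and add to every $f_i$ the same function $Q(\nu)$, where
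$$Q'(\nu)=-\max\big\{0,\min\{\rho\nu,\ g,\ g-L(\nu-X_1)\}\big\},\qquad X_1=\frac g\rho+\frac\Delta{4g}.$$
This function is $L$-smooth and $\rho$-weakly convex, and $|Q'|\le g$. Its total decrease is at most $g^2/\rho+\Delta/4\le\Delta/2$, because $\rho\Delta\ge16\epsilon$. Since $\zeta^2/4+g^2\le\zeta^2$, the new instance is admissible.

Start the new coordinate at
$$\nu^0=\frac g\rho\prod_{t<t_*}(1+\gamma^t\rho)^{-1}.$$
It follows gradient descent on $Q$, identically on all devices and independently of the trap. Thus $\nu^{t_*}=g/\rho$. Up to step $t_*$, the trap prevents success. From then on, $|Q'(\nu^t)|=g>\sqrt\epsilon$ until $\nu^t$ passes $X_1$. Since the learning rates are nonincreasing, each of these rounds advances $\nu$ by less than $g\eta_*$. Success therefore requires
$$M\ge\frac{\Delta}{4g^2\eta_*}=\Omega\Big(\frac{L\Delta\zeta}{\epsilon^{3/2}}\Big).\qquad■$$
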